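# SEPARABLE SIMPLEX-STRUCTURED MATRIX FACTORIZATION: THE SHARP CONDITION NUMBER AND THE MINIMAX ERROR AT EVERY NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the recovery of a matrix $W$ from a separable matrix $WH$ whose columns are perturbed by at most $\epsilon$. Gillis proved that an exact combinatorial model has error at most $8\epsilon/\kappa+\epsilon$ when $\epsilon<\kappa/4$, where $\kappa$ measures how far each column of $W$ lies from the convex hull of the others. We replace $1/\kappa$ by the normality constant $\nu$ of the cones at the vertices. It is always $\mathcal O(1/\kappa)$, it can equal one while $\kappa$ tends to zero, and it gives the optimal small-noise error at every $W$. We then determine the minimax error at all noise levels. For rank $d$, and columns not negligible relative to the noise, it is of order
$$\nu\,\epsilon\,\min\Big\{\frac1{(1-4\epsilon/\kappa)_+},\ \sqrt d\Big\}.$$
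Given $\epsilon$, a polynomial-time algorithm attains this rate. The exact combinatorial model can miss it by an unbounded factor at $\epsilon=\kappa/5$.

***Index Terms*—** nonnegative matrix factorization, separability, robustness to noise, condition number, minimax error

## 1. INTRODUCTION

In separable simplex-structured matrix factorization (separable SSMF), one looks for $r$ columns of a data matrix that generate all the others with weights in
$$\Delta^r=\Big\{h\in\mathbb R^r \;\Big|\; h\ge0,\ \sum_k h_k\le1\Big\}.$$
Pure pixels in hyperspectral images and anchor words in topic models are standard examples of such columns. Throughout, $\|\cdot\|$ is the Euclidean norm and $[r]=\{1,\dots,r\}$.

**Problem statement** We work in the model of Gillis [1].

**Assumption 1.** *The input is $\tilde X=WH+N\in\mathbb R^{m\times n}$, where $W=[w_1,\dots,w_r]$, the columns of $H$ lie in $\Delta^r$ and include those of $I_r$, and the columns of $N$ have norm at most $\epsilon>0$. With $w_0=0$, let*
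$$P_k=\operatorname{conv}\{w_l \mid 0\le l\le r,\ l\ne k\},\qquad \kappa_k=\operatorname{dist}(w_k,P_k).$$
*We require $\kappa=\min_{k\in[r]}\kappa_k>0$.*

Duplicates, near-duplicates and rank-deficient $W$ are all allowed. An index set $\mathcal K$ of size $r$ is evaluated by
$$q_k(\mathcal K)=\min_{j\in\mathcal K}\|w_k-\tilde X(:,j)\|,\qquad q(\mathcal K)=\max_{k\in[r]}q_k(\mathcal K).$$
The error of $r$ arbitrary vectors is defined in the same way. We write
$$d=\operatorname{rank}(W),\qquad \omega=\min_{1\le k<l\le r}\|w_k-w_l\|,\qquad \eta=\max\{0,\,1-4\epsilon/\kappa\}.$$
Division by zero gives $+\infty$. Our results are scale invariant, and we impose $\max_k\|w_k\|=1$ only when comparing with earlier bounds.

**Algorithms** We group earlier work as in [1]; see also Table 1.

1. *Greedy algorithms*. The successive projection algorithm (SPA) [2] and its preconditioned version [3] are analyzed through the singular value $\sigma=\sigma_r(W)\le\kappa$. Barbarino and Gillis [4] showed that their error bounds are tight in the worst case.

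2. *Convex relaxations*. Arora et al. [5] test whether a point is far from the hull of the data outside its neighborhood, and cluster the points that pass. Bhattacharyya, Kannan and Kumar [6] use a related pruning. Hottopixx and its refinements [7, 8, 9, 10] represent the data in terms of itself by linear programming.

3. *Combinatorial approaches*. These search over index sets. For the exact model (2) below, the main theorem of [1] states that
$$q(\mathcal K)\le 8\epsilon/\kappa+\epsilon\quad\text{whenever }\epsilon<\kappa/4. \tag{1}$$

The order $\epsilon/\kappa$ is attained on particular matrices, but it can be far too large for a given $W$. Moreover, the bound (1) exceeds the norm of every column of $W$ once $\epsilon\ge\kappa/8$.

| | noise level | error |
|---|---|---|
| SPA [2, 4] | $\mathcal O(\sigma^3/\sqrt r)$ | $\mathcal O(\epsilon/\sigma^2)$ |
| Preconditioned SPA [3, 4] | $\mathcal O(\sigma/r^{3/2})$ | $\mathcal O(\epsilon/\sigma)$ |
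| LPs [5] | $\mathcal O(\kappa^2)$ | $\mathcal O(\epsilon/\kappa)$ |
| Hottopixx [8, 9, 10] | $\mathcal O(\kappa\omega/r)$ | $\mathcal O(r\epsilon/\kappa)$ |
| Model (2), by [1] | $<\kappa/4$ | $8\epsilon/\kappa+\epsilon$ |
| Algorithm 1, Theorem 1(a) | $<\kappa/4$ | $(8\nu+6)\epsilon/\eta+\epsilon$ |
| Algorithm 1, Theorem 1(b) | $\le\min_k\lVert w_k\rVert/(8\nu)$ | $52\sqrt d\,\nu\epsilon+\epsilon$ |
| Model (2), Theorem 2 | $<\kappa/8$ | $4\nu\epsilon\frac{\kappa-4\epsilon}{\kappa-8\epsilon}+\epsilon$ |

**Table 1**. Guarantees when $\max_k\|w_k\|=1$, in which case $1\le\nu\le1+\frac1{2\kappa}$. The LP-based results were originally stated in the $\ell_1$ norm.

**Outline of the paper and contribution** Section 2 defines $\nu$ and a new selection algorithm. Section 3 proves the following results.

- The algorithm has error $\mathcal O(\nu\epsilon\min\{1/\eta,\sqrt d\})$, without knowing $\nu$, $\kappa$ or $d$ (Theorem 1). This is the main result.
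- The exact model of [1] has a bound in terms of $\nu$ for $\epsilon<\kappa/8$ (Theorem 2), but has none at $\epsilon=\kappa/5$ (Theorem 3).
- The factor $\nu$ is necessary at every $W$ (Theorem 4), and the joint dependence on $\nu$, $\eta$ and $d$ is minimax optimal (Theorem 5).

## 2. CONDITION NUMBER AND COMBINATORIAL FORMULATIONS

Write $y_j=\tilde X(:,j)$ and $x_j=WH(:,j)$. The model analyzed in [1] is
$$\min_{|\mathcal K|=r}f(\mathcal K),\qquad f(\mathcal K)=\max_{j\in[n]}\min_{z\in\Delta^r}\|y_j-\tilde X(:,\mathcal K)z\|. \tag{2}$$

**The condition number** Let $P=\operatorname{conv}\{w_0,\dots,w_r\}$, and let $C_k=\{\alpha(a-w_k)\mid\alpha\ge0,\ a\in P_k\}$ be its cone at $w_k$. This closed convex cone contains $P-w_k$. Define
$$\nu_k=\max\{\|u\| \mid u,v\in C_k,\ \|u+v\|\le1\},\qquad \nu=\max_{k\in[r]}\nu_k .$$
This is the classical normality constant of a cone, which goes back to Krein [11]. It measures how much two directions pointing into $P$ can cancel. If $\theta_k$ is the largest angle between two vectors of $C_k$, minimizing over the length of $v$ gives $\nu_k=1/\sin\max\{\theta_k,\pi/2\}$; see [12] for such relations.

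**Lemma 1.** *Let $D$ be the diameter of $P$.*

*(a) We have $1\le\nu_k\le1+D/(4\kappa_k)$.*

*(b) If $\langle\phi,w_k-w_l\rangle\ge\|w_k-w_l\|$ for $0\le l\le r$, then $\nu_k\le\|\phi\|$.*

*(c) If all columns of $W$ have unit norm, then $\nu_k\le\sqrt{2/\kappa_k}$.*

*(d) If $W$ is a multiple of a binary matrix, then $\nu=1$.*

*Proof.* (a) Taking $v=0$ gives the lower bound. Let $u=\alpha(a-w_k)$ and $v=\beta(a'-w_k)$, with $a,a'\in P_k$ and $\alpha+\beta>0$. Convexity of $P_k$ gives $\|u+v\|\ge(\alpha+\beta)\kappa_k$. The upper bound follows from
$$u=\frac{\alpha}{\alpha+\beta}(u+v)+\frac{\alpha\beta}{\alpha+\beta}(a-a'),\qquad \frac{\alpha\beta}{\alpha+\beta}\le\frac{\alpha+\beta}4 .$$

(b) The inequality $\|u\|\le-\langle\phi,u\rangle$ passes from the generators to all of $C_k$. Hence $\|u\|+\|v\|\le\|\phi\|\|u+v\|$.

(c) Choose a unit vector $\psi$ with $\langle\psi,w_k-w_l\rangle\ge\kappa_k$ for all $l\neq k$. Since $\|w_l\|\le\|w_k\|$,
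$$\langle\psi+w_k,w_k-w_l\rangle\ge\kappa_k+\tfrac12\|w_k-w_l\|^2\ge\sqrt{2\kappa_k}\,\|w_k-w_l\|.$$
Now apply (b), using $\|\psi+w_k\|\le2$.

(d) Each coordinate has a constant sign on $C_k$, so $\langle u,v\rangle\ge0$. □

Thus $\nu\epsilon$ improves the order of (1) for every matrix with unit columns and for every binary matrix. Similar columns give another example: the columns $(1,\pm\delta)$ with $0<\delta\le1$ have $\kappa\le2\delta$ but $\nu=1$.

**A covering formulation** As in Hottopixx [7], we consider the approximate representations of a column by the data:
$$F_j=\{z\in\Delta^n \mid \|y_j-\tilde Xz\|\le2\epsilon\}.$$
For $i,j\in[n]$, define
$$\lambda_{ij}=\max_{z\in F_j}z_i,\qquad p_i=\min_{z\in F_i}\sum_{j=1}^n\lambda_{ij}z_j,\qquad s_i=\frac{\max_{z\in F_i}\sum_{j=1}^n z_j\|y_j-y_i\|}{\min_{z\in F_i}\sum_{j=1}^n z_j}. \tag{3}$$
The *purity* $p_i\in[0,1]$ is large when every representation of $y_i$ uses columns that can themselves contain a large share of $y_i$. The *spread* $s_i$ is small when every representation uses mostly nearby columns. For an integer $t\ge1$, set
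$$R_i(t)=\min\{s_i,\ t\epsilon/p_i\}.$$
We seek a small $t$ and $r$ columns that meet every ball with center $y_i$ and radius $R_i(t)$. With the radii doubled, this can be done by Plesník's greedy scan for weighted centers [13].

**Algorithm 1** (input: $\tilde X$, $r$, $\epsilon$).

1. Compute the quantities (3).
2. For a given $t$, the *scan* starts from $S=\emptyset$ and visits the indices by nondecreasing $R_i(t)$. It adds $i$ to $S$ if $\|y_i-y_j\|>2R_i(t)$ for every $j\in S$. Call $t$ *successful* if $|S|\le r$ at the end.
3. By bisection between $1$ and $t_{\max}=1+\lceil\max_{i,j}\|y_i-y_j\|/\epsilon\rceil$, find a successful $t$ such that $t=1$ or $t-1$ is unsuccessful.
4. Return its set $S$, completed arbitrarily to size $r$.

We show below that $t_{\max}$ is successful. The bisection does not need success to be monotone in $t$.

## 3. ROBUSTNESS TO NOISE

For the analysis, number the columns so that $H(:,[r])=I_r$, and call $y_1,\dots,y_r$ the *pure* columns. Put $x_0=0$ and, for $z\in\Delta^n$, put $z_0=1-\sum_{j=1}^nz_j$.

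The first lemma describes the sets $F_j$. Parts (a) and (b) are the arguments of [1, Lemmas 1 and 2]. Parts (c) and (d) bring in the cone.

**Lemma 2.** *Under Assumption 1, for all $j\in[n]$, $k\in[r]$ and $z\in F_k$:*

*(a) the vector $H(:,j)$, padded with zeros, belongs to $F_j$;*

*(b) $(Hz)_k\ge\eta$;*

*(c) $z_i\|x_i-w_k\|\le4\nu_k\epsilon$ for $0\le i\le n$;*

*(d) $\sum_{i=0}^n z_i\|x_i-w_k\|\le11\sqrt d\,\nu_k\epsilon$.*

*Proof.* (a) The residual is $N(:,j)-\sum_kH_{kj}N(:,k)$, of norm at most $2\epsilon$.

(b) Removing the noise from $y_k$ and from $\tilde Xz$ gives $\|WHz-w_k\|\le4\epsilon$. With $h=Hz\in\Delta^r$, we have $Wh-w_k=(1-h_k)(a-w_k)$ for some $a\in P_k$. Hence $(1-h_k)\kappa\le4\epsilon$.

(c) The vectors $u_i=z_i(x_i-w_k)$, $0\le i\le n$, lie in $C_k$ and sum to $WHz-w_k$. The definition of $\nu_k$ gives
$$\Big\|\sum_{i\in J}u_i\Big\|\le4\nu_k\epsilon\quad\text{for every }J\subseteq\{0,\dots,n\}. \tag{4}$$
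Take $J=\{i\}$.

(d) We use a standard Gaussian average. Let $G$ be a standard Gaussian vector in the column space of $W$. By (4) with $J=\{i\mid\langle G,u_i\rangle>0\}$,
$$\sum_i\max\{0,\langle G,u_i\rangle\}\le4\nu_k\epsilon\|G\|.$$
Taking expectations gives $\sum_i\|u_i\|/\sqrt{2\pi}\le4\nu_k\epsilon\sqrt d$, and $4\sqrt{2\pi}<11$. □

The next lemma shows that a column with a good score is close to a pure column, and that pure columns have good scores.

**Lemma 3.** *Let $\delta_i=\min_{k\in[r]}\|y_i-y_k\|$.*

*(a) For all $i\in[n]$, we have $\delta_i\le s_i$ and $p_i\delta_i\le(4\nu+2)\epsilon$.*

*(b) For all $k\in[r]$, we have $p_k\ge\eta$. If $\|w_k\|\ge8\nu_k\epsilon$, then also $s_k\le26\sqrt d\,\nu_k\epsilon$.*

*Proof.* (a) Evaluate (3) at the element of $F_i$ given by Lemma 2(a). The numerator of $s_i$ is at least $\delta_i\sum_kH_{ki}$ and the denominator is at most $\sum_kH_{ki}$. Hence $\delta_i\le s_i$.

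The same element gives $p_i\le\sum_{k\in[r]}\lambda_{ik}H_{ki}$, so $p_i\le\lambda_{ik}$ for some $k\in[r]$. Apply Lemma 2(c) to a vector of $F_k$ attaining $\lambda_{ik}$. Then
$$p_i\delta_i\le\lambda_{ik}\big(\|x_i-w_k\|+2\epsilon\big)\le(4\nu+2)\epsilon.$$

(b) Lemma 2(a) gives $\lambda_{kj}\ge H_{kj}$ for every $j$. Therefore $\sum_j\lambda_{kj}z_j\ge(Hz)_k\ge\eta$ for all $z\in F_k$, which proves $p_k\ge\eta$.

By Lemma 2(d), the numerator of $s_k$ is at most $11\sqrt d\,\nu_k\epsilon+2\epsilon\le13\sqrt d\,\nu_k\epsilon$. By Lemma 2(c), every $z\in F_k$ has $z_0\|w_k\|\le4\nu_k\epsilon$. So the denominator is at least $1/2$ when $\|w_k\|\ge8\nu_k\epsilon$. □

**Robustness of Algorithm 1** We can now prove the main result.

**Theorem 1.** *Let $\tilde X$ satisfy Assumption 1, let $\mathcal K$ be the output of Algorithm 1, and put $R=(4\nu+3)\epsilon/\eta$.*

*(a) If $\epsilon<\kappa/4$, then*
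$$q(\mathcal K)\le\frac{(8\nu+6)\,\epsilon}{1-4\epsilon/\kappa}+\epsilon .$$

*(b) Whatever the ratio $\epsilon/\kappa$, every column with $\|w_k\|\ge8\nu_k\epsilon$ satisfies*
$$q_k(\mathcal K)\le52\sqrt d\,\nu_k\epsilon+\epsilon .$$

*(c) If $\epsilon<\kappa/4$ and $\omega>3R+2\epsilon$, then $q(\mathcal K)\le R+\epsilon$.*

*In particular, if $\|w_k\|\ge8\nu_k\epsilon$ for all $k\in[r]$, then*
$$q(\mathcal K)\le53\,\nu\epsilon\,\min\{1/\eta,\sqrt d\}. \tag{5}$$

*Proof.* We first show that $t$ is successful whenever $\delta_i\le R_i(t)$ for all $i$. Suppose that $j$ is selected before $i$ and that they share a nearest pure column. Then
$$\|y_i-y_j\|\le R_i(t)+R_j(t)\le2R_i(t),$$
contrary to the selection rule. Hence at most $r$ indices are selected.

By Lemma 3(a), this applies to every $t\ge4\nu+2$. It also applies to $t_{\max}$, because $p_i\le1$. The bisection is therefore well defined, and the value it returns satisfies $t<4\nu+3$.

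Fix this $t$ and $k\in[r]$. Whether or not the scan selects $k$, there is $j\in S$ with
$$R_j(t)\le R_k(t),\qquad\|y_j-y_k\|\le2R_k(t). \tag{6}$$
Thus $q_k(\mathcal K)\le2R_k(t)+\epsilon$. The two bounds of Lemma 3(b) give (a) and (b), and (5) follows.

For (c), the index $j$ in (6) satisfies $R_j(t)\le t\epsilon/\eta$. So either $s_j\le R$ or $p_j\ge\eta$. In both cases, Lemma 3(a) gives $l\in[r]$ with $\|y_j-y_l\|\le R$. Then $\|w_l-w_k\|\le3R+2\epsilon<\omega$. Hence $l=k$ and $\|y_j-w_k\|\le R+\epsilon$. □

A column excluded from (b) is already approximated within $8\nu_k\epsilon$ by the zero vector.

**Remark 1** (Computational cost)**.** *Algorithm 1 solves $n^2+3n$ second-order cone programs and performs $\mathcal O(1+\log t_{\max})$ scans. The set $F_j$ contains all points of $\Delta^n$ within $2\epsilon/\|\tilde X\|_2$ of the $j$th unit vector. For rational input, the ellipsoid method [14] therefore finds each optimal value to accuracy $2^{-L}$ in time polynomial in $L$ and the input size. Also, $p_i$ is 1-Lipschitz in $(\lambda_{ij})_j$ for the maximum norm. Rounding $p_i$ down and $s_i$ up preserves Lemma 3(a), and changes Lemma 3(b) by an amount that vanishes exponentially in $L$.*

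**Robustness of model (2)** The exact model does not require $\epsilon$ as input. For $\epsilon<\kappa/8$, its error on each column is controlled by the cone at that column.

**Theorem 2.** *Let $\tilde X$ satisfy Assumption 1 with $\epsilon<\kappa/8$. Every optimal solution of (2) can be ordered as $\{j_1,\dots,j_r\}$ so that*
$$\|w_k-y_{j_k}\|\le4\nu_k\epsilon\,\frac{\kappa-4\epsilon}{\kappa-8\epsilon}+\epsilon\quad\text{for all }k\in[r].$$

*Proof.* Let $\mathcal K$ be optimal and $\gamma=4\epsilon/\kappa<1/2$. Lemma 2(a) gives $f(\mathcal K)\le f([r])\le2\epsilon$, so each $F_k$ contains a vector $z^k$ supported on $\mathcal K$. By Lemma 2(b), some $j_k\in\mathcal K$ has $H_{kj_k}\ge1-\gamma>1/2$.

The indices $j_k$ are therefore distinct, they exhaust $\mathcal K$, and $H_{kj_l}\le\gamma$ for $l\ne k$. Consequently,
$$1-\gamma\le(Hz^k)_k\le z^k_{j_k}+\gamma(1-z^k_{j_k}).$$
This gives $z^k_{j_k}\ge(1-2\gamma)/(1-\gamma)$, and Lemma 2(c) concludes the proof. □

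Under the normalization of [1], we have $4\nu_k\le2/\kappa+4$. So even for the worst $W$, the coefficient of $\epsilon/\kappa$ in (1) drops from $8$ to $2$ at small noise.

We next show that no bound of this type holds for model (2) on the whole range $\epsilon<\kappa/4$. Let $g_1,\dots,g_M\in\mathbb R^{M-1}$ be unit vectors forming a regular simplex, so that $\sum_jg_j=0$ and $\langle g_i,g_j\rangle=-1/(M-1)$ for $i\ne j$. A very low apex over this simplex is well conditioned when $M$ is large.

**Lemma 4.** *Suppose that each $w_l-w_k$, for $0\le l\le r$ and $l\ne k$, has the form $(\rho g_j,-\tau,\zeta)$ with $0\le\rho\le2$, $\tau\ge h>0$ and $|\zeta|\le\tau$. The last coordinate may be absent. Then*
$$\nu_k^2\le2+\frac4{h^2(M-1)}.$$

*Proof.* For $u,v\in C_k$, we can write $u=(\sum_j\alpha_jg_j,-\tau,\zeta)$ and $u+v=(\sum_j\beta_jg_j,-\tau',\zeta')$, where $0\le\alpha\le\beta$, $|\zeta|\le\tau\le\tau'$ and $\sum_j\beta_j\le2\tau'/h$. Apply the identity
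$$\Big\|\sum_j\alpha_jg_j\Big\|^2=\frac{M\|\alpha\|^2-(\sum_j\alpha_j)^2}{M-1}$$
to both $\alpha$ and $\beta$. This gives
$$\|u\|^2\le\frac{M\|\beta\|^2}{M-1}+2\tau'^2\le\Big\|\sum_j\beta_jg_j\Big\|^2+\Big(2+\frac4{h^2(M-1)}\Big)\tau'^2,$$
and the claim follows. □

We will repeatedly use the following fact. If an affine function with gradient $\phi$ is larger at a point by at least $c$ than on a finite set, then the point is at distance at least $c/\|\phi\|$ from the convex hull of the set.

**Theorem 3.** *For every $0<\epsilon\le1/100$, there is an input satisfying Assumption 1, with $\kappa=5\epsilon$ and $\nu\le5$, on which every optimal solution of (2) has $q(\mathcal K)\ge0.4$. On the same input, Algorithm 1 has error at most $231\epsilon$.*

*Proof.* Take $M-1\ge2/(5\epsilon)^2$ and $\mu=2.55\epsilon$. In coordinates $(x,\xi,\zeta)$, let $W$ have the $r=2M$ columns
$$a=(0,5\epsilon,0),\qquad b_1=(g_1,0,0),\qquad b_j^\pm=(g_j,0,\pm\mu)\quad(2\le j\le M).$$

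At $a$, we have $\kappa_k=5\epsilon$, and $\nu_k\le2$ by Lemma 4. At $b_1$, the function $\langle g_1,x\rangle$ gives $\kappa_k\ge1$. At $b_j^\pm$, the function $2\mu\langle g_j,x\rangle\pm\zeta$ gives $\kappa_k\ge2\mu/\sqrt{1+4\mu^2}>5\epsilon$. Since $D\le3$, Lemma 1(b) applies at $b_1$ with $\phi=3(g_1,0,0)$ and at $b_j^\pm$ with $\phi=3(g_j,0,\pm1)$. Hence $\kappa=5\epsilon$ and $\nu\le5$.

The data consist of $\tilde a=(0,4\epsilon,0)$, the points $(g_j,0,\pm1.55\epsilon)$ for $j\ge2$, and
$$m_j=(g_j,0,0),\qquad c_j=(0.4g_j,4\epsilon,0)\qquad(j\in[M]).$$
Assumption 1 holds, because $m_1=b_1$, $m_j\in P$, and $c_j$ is at distance $\epsilon$ from $0.6a+0.4m_j$.

The point $\tilde a$ is the mean of the $c_j$. So selecting all the $m_j$ and $c_j$ gives $f\le1.55\epsilon$. On the other hand, the function $4\epsilon\langle g_j,x\rangle+\xi$ equals $5.6\epsilon$ at $c_j$, and is at most $4\epsilon$ at the origin and at all other data points. A set omitting $c_j$ therefore has
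$$f\ge1.6\epsilon/\sqrt{1+16\epsilon^2}>1.55\epsilon.$$
A set containing no point with $x=g_j$ has $f\ge0.6$.

Every optimal set thus consists of all the $c_j$ and one point with $x=g_j$ for each $j$. These points are at distance at least $0.4$ from $a$. The last claim is Theorem 1(a) with $\eta=1/5$. □

**Optimal bounds** Our lower bounds use the standard two-point method: one data matrix is explained by two different matrices $W$ and $W'$. The first bound applies at every $W$.

**Theorem 4.** *Let $W$ be any matrix with $\kappa>0$, and let $0<\epsilon<\kappa/6$ satisfy $8\nu\epsilon\le\omega$. There are a matrix $W'$ and an input $\tilde X$ with the following properties.*

*(a) $W'$ differs from $W$ in one column, by at most $(4\nu+2)\epsilon$, and $\kappa(W')\ge\kappa-6\epsilon$.*

*(b) $\tilde X$ satisfies Assumption 1 for both $W$ and $W'$.*

*(c) Any $r$ columns of $\tilde X$ have error at least $(4\nu-3)\epsilon$ for $W$ or for $W'$. Any $r$ vectors have error at least $(2\nu-1)\epsilon$ for $W$ or for $W'$.*

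*Proof.* Choose $k$ and $u,v\in C_k$ such that $\|u\|=\nu$ and $b=u+v$ has norm one. Write $u=\alpha(a-w_k)$ and $v=\beta(a'-w_k)$ with $a,a'\in P_k$. As in Lemma 1, $\alpha\le1/\kappa$. Hence
$$\bar w=w_k+4\epsilon u=(1-4\epsilon\alpha)w_k+4\epsilon\alpha a$$
belongs to $P$. Define $W'$ by replacing $w_k$ with
$$w'=\bar w-2\epsilon b=w_k+2\epsilon(u-v).$$
Then $\|w'-w_k\|$ lies between $(4\nu-2)\epsilon$ and $(4\nu+2)\epsilon$.

(a) For $l\in[r]$, choose a unit vector $\psi_l$ with $\langle\psi_l,w_l-x\rangle\ge\kappa$ for all $x\in P_l$. Since $\langle\psi_k,v\rangle\le0$, we have $\langle\psi_k,u-v\rangle\ge\langle\psi_k,b\rangle\ge-1$. Hence $\kappa_k(W')\ge\kappa-2\epsilon$. For $l\ne k$,
$$\langle\psi_l,w_l-w'\rangle\ge(1-4\epsilon\alpha)\kappa-2\epsilon\ge\kappa-6\epsilon,$$
so $\kappa_l(W')\ge\kappa-6\epsilon$.

(b) Take as data the $r-1$ common columns, together with $y=w_k+\epsilon b$ and $y'=w'+\epsilon b$. For $W$, the column $y$ is pure and $y'$ is within $\epsilon$ of $\bar w$. For $W'$, the column $y'$ is pure and $y$ is within $\epsilon$ of the convex combination
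$$\frac{w'+4\epsilon\beta a'}{1+4\epsilon\beta}=w_k+\frac{2\epsilon b}{1+4\epsilon\beta}.$$

(c) Since $\omega\ge8\nu\epsilon$, each common column is at distance at least $(4\nu-2)\epsilon$ from the other common columns and from $w_k$, $w'$, $y$ and $y'$. Moreover,
$$\|y'-w_k\|\ge(4\nu-1)\epsilon,\qquad\|y-w'\|\ge(4\nu-3)\epsilon.$$
Omitting any one of the $r+1$ data columns therefore costs at least $(4\nu-3)\epsilon$ for one of the two matrices. Finally, the $r+1$ points $w_1,\dots,w_r,w'$ are pairwise at least $(4\nu-2)\epsilon$ apart. Any $r$ vectors miss one of them by at least half that distance. □

For every fixed $W$, as $\epsilon\to0$, the best ratio $q/\epsilon$ that column selection can guarantee near $W$ thus lies between $4\nu-3$ and $4\nu+1$, by Theorems 2 and 4. Algorithm 1 achieves $4\nu+4$, by Theorem 1(c).

It remains to show that the factor $\min\{1/\eta,\sqrt d\}$ in (5) is necessary.

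**Theorem 5.** *Let $\nu_0\ge6$, $\eta_0\in[0,1)$ and an integer $d_0\ge2$ be given, and put $\Phi=\min\{1/\eta_0,\sqrt{d_0}\}$. Consider all instances of Assumption 1 with*
$$\nu\le\nu_0,\qquad\eta\ge\eta_0,\qquad d\le d_0,\qquad\|w_k\|\ge8\nu_k\epsilon\ \text{ for all }k\in[r].$$
*On this class, Algorithm 1 has error at most $53\nu_0\Phi\epsilon$. Every map from $(\tilde X,r,\epsilon)$ to $r$ vectors has error at least $\nu_0\Phi\epsilon/30$ on some instance of the class.*

*Proof.* The upper bound is (5).

Suppose first that $\Phi<24$. Take a planar triangle $0,w_1,w_2$ with an obtuse angle at $w_1$ whose sine is $2/\nu_0$, so that $\nu=\nu_0/2$. For small $\epsilon$, both matrices of Theorem 4 belong to the class, by continuity of the angles. The error is then at least $(\nu_0-1)\epsilon\ge\nu_0\Phi\epsilon/30$.

Now suppose that $\Phi\ge24$, and set
$$M=d_0,\qquad \eta=\frac1\Phi,\qquad T=\frac6{\nu_0}\le1,\qquad h=\frac{2\eta T}{1+\eta},\qquad\epsilon=\frac{(1-\eta)h}4 .$$
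In coordinates $(x,\xi)\in\mathbb R^{M-1}\times\mathbb R$, define for $j\in[M]$
$$a=(0,\,1+T+h),\qquad b_j=(g_j,\,1+T),$$
$$c_j=((1-\eta)g_j,\,1+T+\eta T),\qquad v_j=(2g_j,\,1).$$
A bar denotes the reflection $\xi\mapsto-\xi$. Let $W$ have the $r=4M+1$ columns $a,b_j,v_j,\bar v_j,\bar c_j$. Let $W'$ be its mirror image, with columns $\bar a,\bar b_j,\bar v_j,v_j,c_j$.

*Both matrices belong to the class.* By symmetry, it suffices to examine the columns with $\xi>0$ in each matrix. All columns have norm between $1$ and $2.5$, so $D\le5$. Also $h\le T/12$.

- The function $\frac T2\langle g_j,x\rangle+\xi-1$ is at least $1.5T$ at $b_j$ and at $c_j$. It is at most $1.2T$ at the origin and at the other columns of the respective matrix. Its gradient has norm at most $1.2$, so $\kappa_k\ge T/4$ at $b_j$ and $c_j$.
- The function $2\langle g_j,x\rangle+\xi-1$ equals $4$ at $v_j$, and is at most $3$ at the origin and at the other columns. So $\kappa_k\ge1/\sqrt5\ge T/4$ at $v_j$.
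- The point $a$ lies at height $h$ above the mean of the $b_j$, and the other columns of $W$ have $\xi\le1+T$. So $\kappa_k=h$ at $a$.

In the first two cases, Lemma 1(a) gives $\nu_k\le1+5/T\le\nu_0$. At $a$, we use Lemma 4 with $\eta^2M\ge1$ and $M\ge576$:
$$\nu_k^2\le2+\frac{(1+\eta)^2}{\eta^2T^2(M-1)}\le\frac4{T^2}\le\nu_0^2.$$
Therefore $\nu\le\nu_0$, $\kappa=h$ and $1-4\epsilon/\kappa=\eta\ge\eta_0$. Furthermore,
$$\nu_0\epsilon\le\nu_0\eta T/2=3\eta, \tag{7}$$
so $8\nu_0\epsilon\le1\le\|w_k\|$ for all $k\in[r]$.

*They explain the same data.* Our parameters satisfy $h-\eta T=\eta T-\eta h=2\epsilon$. Hence $a$ is at distance $2\epsilon$ from the mean of the $c_j$, and $c_j$ is at distance $2\epsilon$ from $\eta a+(1-\eta)b_j$. In addition, $b_j=(c_j+\eta v_j)/(1+\eta)$.

With their mirror images, these facts show that each column of either matrix is within $2\epsilon$ of a point of the other polytope. Let $\tilde X$ consist of the midpoints of these pairs. It satisfies Assumption 1 for both matrices.

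*No output fits both.* Consider $\bar a$ and the $r$ columns of $W$. Two of these points on opposite sides of $\xi=0$ are at least $2$ apart. Two on the same side have $x$-coordinates at least $1-\eta\ge0.9$ apart. Any $r$ vectors therefore miss one of these $r+1$ points by at least $0.45$. By (7), this is at least $0.15\,\nu_0\Phi\epsilon$. □

## 4. CONCLUSION

The two quantities $\nu$ and $\kappa$ play different roles in separable SSMF. The normality constant $\nu$ is the factor by which small noise is amplified, at every $W$. The separation $\kappa$ fixes the noise level, $\kappa/4$, at which guarantees independent of the rank cease to exist. Algorithm 1 attains the minimax error on both sides of this level in polynomial time, whereas solving (2) exactly does not.

Algorithm 1 needs a bound on the noise and solves about $n^2$ convex programs. We leave open whether the same rate can be reached over the whole range without knowing $\epsilon$, and whether it can be reached at a cost comparable to that of greedy methods.

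## 5. REFERENCES

[1] N. Gillis, "Separable simplex-structured matrix factorization: Robustness of combinatorial approaches," in *Proc. IEEE ICASSP*, 2019.

[2] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 4, pp. 698–714, 2014.

[3] N. Gillis and S. A. Vavasis, "Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization," *SIAM J. Optim.*, vol. 25, no. 1, pp. 677–698, 2015.

[4] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," *SIAM J. Matrix Anal. Appl.*, vol. 46, no. 3, pp. 2140–2170, 2025.

[5] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. ACM STOC*, 2012, pp. 145–162.

[6] C. Bhattacharyya, R. Kannan, and A. Kumar, "Random separating hyperplane theorem and learning polytopes," arXiv:2307.11371, 2023.

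[7] V. Bittorf, B. Recht, C. Ré, and J. Tropp, "Factoring nonnegative matrices with linear programs," in *Advances in Neural Information Processing Systems*, 2012.

[8] N. Gillis, "Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 3, pp. 1189–1212, 2013.

[9] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, vol. 15, pp. 1249–1280, 2014.

[10] T. Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863, 2021.

[11] M. G. Krein, "Propriétés fondamentales des ensembles coniques normaux dans l'espace de Banach," *Dokl. Akad. Nauk SSSR*, vol. 28, 1940.

[12] A. Iusem and A. Seeger, "Normality and modulability indices. Part II: Convex cones in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 338, 2008.

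[13] J. Plesník, "A heuristic for the $p$-center problem in graphs," *Discrete Appl. Math.*, vol. 17, pp. 263–268, 1987.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
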